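# Estimation under mixing without a rate: a characterization, with application to conditional mode prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which parameters of the marginal law of a stationary sequence can be estimated consistently when the sequence is known to be mixing but nothing is known about the rate. For β-mixing sequences, in any model, a parameter is estimable if and only if it is estimable from independent observations drawn after an adversary has removed a vanishing fraction of the mass of the law. The same criterion holds under α-mixing for estimators that read the data through finite partitions. We then construct a conditional mode predictor that is $L^p$ consistent under α-mixing in any separable semi-metric space, with no mixing rate, small ball condition or smoothness in the covariate. Ergodicity alone does not suffice. At a fixed curve, the conditional mode is estimable if the small ball probability is known up to asymptotic equivalence, and is not estimable if it is known only up to a constant factor.

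## 1. Introduction

Consider a strictly stationary sequence $(X_i,Y_i)_{i\ge1}$, where $Y_i$ is real and $X_i$ lies in a separable semi-metric space $(\mathcal F,d)$. Write $f^x$ for the conditional density of $Y$ given $X=x$, and

$$\theta(x)=\arg\max_{y\in S}f^x(y)$$

for its mode on a compact interval $S$. When the $X_i$ are consecutive pieces of a continuous time process, $\theta(X_N)$ is the modal forecast based on the last piece.

Dabo-Niang & Laksaci (2008) study a kernel estimator of $\theta(x)$ at a fixed $x$, and propose to forecast by evaluating it at $X_N$. They assume a polynomial mixing rate and a bound on the probability that two curves fall in the same small ball. They remark that convergence survives without these assumptions, at the price of a covariance term. Quantitative conditions on the dependence also appear in Collomb *et al.* (1987), Ferraty & Vieu (2006) and Yuan & Dette (2022). The ergodic results of Chaouch *et al.* (2014) rely instead on conditions on the law of the present given the past.

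This leads us to ask what mixing alone allows one to estimate. The answer turns out to differ for $\theta(x)$ and $\theta(X_N)$, and it can be given for every parameter of the marginal law.

For independent data, the existence of consistent estimators and tests has topological characterizations. See Le Cam & Schwartz (1960), Dembo & Peres (1994), Ermakov (2014) and, for finite precision data, Boeken *et al.* (2026). Nobel (2006) extends sufficient conditions of this kind to countable unions of uniformly ergodic families. That approach handles countably many prescribed mixing rates, but not all rates at once. For general ergodic sequences, Ryabko (2019) gives testing criteria on finite alphabets, and Adams & Nobel (1998) prove that density estimation is impossible. To our knowledge, no characterization was available for the class of all mixing sequences.

We show that an unknown mixing rate has exactly the same effect as a vanishing *subtractive contamination* of an independent sample. This form of contamination is studied in robust statistics and missing data (Ben-David *et al.* 2023, Ma *et al.* 2024). Informally, a mixing sequence can hide a little of its marginal law in rare, long episodes, but it cannot persistently display mass that is absent. Removing a little mass hardly moves the maximizer of a continuous density. It can, however, change the conditional law on a small ball completely.

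Section 2 gives the definitions and Section 3 the results. Section 4 returns to functional time series. The auxiliary proofs are in the Appendix.

## 2. Notation and Assumptions

Let $\mathcal Z$ be a measurable space with a countably generated σ-field, and $\mathcal M$ the set of laws on it. A *model* is any nonempty $\mathcal P\subset\mathcal M$. A *parameter* is any map $T$ from $\mathcal P$ to a separable metric space $(\Theta,\rho)$.

An *estimator* is a sequence of measurable maps $T_n:\mathcal Z^n\to\Theta$. It is *finite* if each $T_n$ depends only on the cells occupied by the observations in some finite measurable partition of $\mathcal Z$. The partition may depend on $n$ and be arbitrarily fine.

**Definition 1** *For a strictly stationary sequence $(Z_i)$, let*

$$\alpha(k)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,$$

*the supremum being over $j\ge1$, $A\in\sigma(Z_i,i\le j)$ and $B\in\sigma(Z_i,i\ge j+k)$. Let $\beta(k)$ be the supremum over $j$ of the total variation distance between the joint law of these two parts of the sequence and the product of their laws. The sequence is α-mixing if $\alpha(k)\to0$, and β-mixing if $\beta(k)\to0$.*

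We have $\alpha(k)\le\beta(k)$.

**Definition 2** *For $0<\delta<1$, put*

$$D_\delta(P)=\{Q\in\mathcal M:(1-\delta)Q\le P\}.$$

*A thinning of $P$ is a deterministic sequence $Q_n\in D_{\delta_n}(P)$ with $\delta_n\to0$.*

An estimator is *consistent under α-mixing* (resp. *β-mixing*) if $T_n\to T(P)$ in probability for every $P\in\mathcal P$ and every stationary α-mixing (resp. β-mixing) sequence with marginal $P$. It is *consistent under thinning* if $T_n\to T(P)$ in $Q_n^{\otimes n}$-probability for every $P\in\mathcal P$ and every thinning of $P$. The $Q_n$ need not belong to $\mathcal P$.

**Definition 3** *A set $F\subset\mathcal M$ is closed if there are countably many measurable sets $B_j\subset\mathcal Z^{m_j}$ with the following property: if $Q_i\in F$, $Q\in\mathcal M$ and $Q_i^{\otimes m_j}(B_j)\to Q^{\otimes m_j}(B_j)$ for all $j$, then $Q\in F$. It is closed of order one if all $m_j$ can be taken equal to $1$.*

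For instance, weakly closed sets of laws on a separable metric space are closed of order one.

For the conditional mode we take $\mathcal Z=\mathcal F\times\mathbb R$ and, after rescaling, $S=[0,1]$. We write $\phi_x(r)=P_X(B(x,r))$. The first hypothesis below is used for prediction, and the second for estimation at a fixed $x$.

(H1) For $P_X$-almost every $x$, $f^x$ is continuous on $S$ and has a unique maximizer $\theta(x)$ there. Moreover, $\mathbb E\max_Sf^X<\infty$.

(H2) $f^x$ is continuous on $S$ with a unique maximizer $\theta(x)$, and $\sup_S|f^{x'}-f^x|\to0$ as $d(x',x)\to0$.

Our α-mixing procedures rest on the following statistic. Fix successively finer finite partitions $\pi_m$ of $\mathcal Z$ and positive numbers $\varepsilon_m\downarrow0$. Put $\|\nu\|_m=\sum_{A\in\pi_m}|\nu(A)|$. With $b=\lfloor\sqrt n\rfloor$, let $U_1,\dots,U_b$ be the empirical measures of the first $b$ consecutive blocks of length $b$. Set

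$$\widehat s_m(\nu)=\frac1b\sum_{i=1}^b e^{-\|U_i-\nu\|_m/\varepsilon_m},\qquad
\widehat m=\max\Big\{m\le n:\max_i\widehat s_m(U_i)\ge1-\frac1m\Big\}.\tag{1}$$

Let $\widehat\mu$ be the first $U_i$ maximizing $\widehat s_{\widehat m}$. Thus $\widehat m$ is the finest resolution at which nearly all blocks agree, and $\widehat\mu$ is a typical block.

## 3. Main results

**Theorem 1** *Let $\mathcal P$ be any model and $T$ any parameter. The following are equivalent.*

*(a) Some estimator is consistent under β-mixing.*

*(b) Some estimator is consistent under thinning.*

*(c) For every $\varepsilon>0$ there are countably many closed sets $F_k$ such that each $T(F_k\cap\mathcal P)$ has diameter at most $\varepsilon$, and each $P\in\mathcal P$ satisfies $D_\delta(P)\subset F_k$ for some $k$ and some $\delta>0$.*

*The following are also equivalent.*

*(a′) Some finite estimator is consistent under α-mixing.*

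*(b′) Some finite estimator is consistent under thinning.*

*(c′) Condition (c) holds with sets that are closed of order one.*

*If each law in $\mathcal P$ has a bounded density with respect to a common σ-finite measure, all six conditions are equivalent.*

In the last case, finiteness can therefore be dropped from (a′). We do not settle whether it can be dropped in every model. Our negative results below concern arbitrary estimators under β-mixing, and our positive ones hold under α-mixing, so neither is affected.

**Proof.** Say that a sequence of tests *recognizes* $(F,\delta)$ under a sampling scheme if, with probability tending to one, it accepts whenever $D_\delta(P)\subset F$ and rejects whenever $P\notin F$. We use four lemmas. The first says that the data provide a shrinking confidence ball for some thinning of $P$.

**Lemma 1** *For every stationary α-mixing sequence with marginal $P$, we have $\widehat m\to\infty$ in probability. Moreover, there is a thinning $(Q_n)$ of $P$ such that the events*

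$$\Omega_n=\{\|\widehat\mu-Q_n\|_{\widehat m}\le3\varepsilon_{\widehat m}\}$$

*satisfy $\mathbb P(\Omega_n)\to1$.*

**Lemma 2** *Let $F$ be nonempty and closed, and let $0<\delta<1/2$. Some test recognizes $(F,\delta)$ under thinning. If $F$ is closed of order one, this test can be taken finite, and some finite test recognizes $(F,\delta)$ under α-mixing.*

**Lemma 3** *For every nonempty closed $F$ and $0<\delta<1/2$, some test recognizes $(F,\delta)$ under β-mixing.*

**Lemma 4** *Each of (a) and (b) implies (c). If the estimator is finite, each implies (c′).*

Lemma 4 gives necessity. For sufficiency, take $\varepsilon=2^{-i}$ in (c) or (c′), and enumerate the pairs $(F_k,1/j)$ with $j\ge3$ and $F_k\cap\mathcal P\neq\emptyset$. Attach to each pair a point of $T(F_k\cap\mathcal P)$ and the appropriate test from Lemma 2 or 3. Let $\widehat t_i$ be the point attached to the first accepted pair among the first $n$, or a fixed point if none is accepted.

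Let $P\in\mathcal P$. Some pair satisfies $D_{1/j}(P)\subset F_k$. With probability tending to one, this pair is accepted and the finitely many earlier pairs whose set does not contain $P$ are rejected. Hence

$$\mathbb P\big(\rho(\widehat t_i,T(P))\le2^{-i}\big)\to1\quad\text{for each } i.$$

Let $I\le n$ be the largest index such that $\rho(\widehat t_j,\widehat t_{j+1})\le2^{1-j}$ for all $j<I$, and put $T_n=\widehat t_I$. For each fixed $i$, with probability tending to one, $I\ge i$ and $\rho(T_n,T(P))\le2^{-i}+2^{2-i}$. So $T_n$ is consistent. It is finite if the tests are.

It remains to deduce (c′) from (c) when the densities with respect to a σ-finite $\lambda$ are bounded. Let $\mathcal A$ be a countable generating algebra containing sets $\mathcal Z_r\uparrow\mathcal Z$ of finite $\lambda$-measure. Suppose that laws $Q_i\le M\lambda$ converge on $\mathcal A$ to a law $Q$. Then $Q\le M\lambda$ by the monotone class theorem. Also $Q_i^{\otimes m}(B)\to Q^{\otimes m}(B)$ for every $B$: choose $r$ with $Q(\mathcal Z_r)$ near one, and approximate $B\cap\mathcal Z_r^m$ in $\lambda^{\otimes m}$-measure by finite unions of $\mathcal A$-rectangles. Thus the sets $F_k\cap\{Q\le M\lambda\}$, $M\in\mathbb N$, are closed of order one, and they satisfy (c′). ∎

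**Corollary 1** *If some estimator is consistent under β-mixing, then*

$$T(Q_n)\to T(P)\quad\text{for every }P\in\mathcal P\text{ and every thinning }(Q_n)\subset\mathcal P\text{ of }P.\tag{2}$$

*If $\mathcal Z$ is countable and discrete and $\mathcal P=\mathcal M$, then (2) is also sufficient, even under α-mixing.*

**Proof.** Condition (c) gives (2) at once. Conversely, identify $\mathcal Z$ with a subset of $\mathbb N$, let $\pi_m$ isolate the points $z\le m$, and take $\varepsilon_m=m^{-2}$. The measure with masses $(\widehat\mu\{z\}-3\varepsilon_{\widehat m})_+$, $z\le\widehat m$, lies below $Q_n$ on $\Omega_n$, and its total mass tends to one in probability. Its normalization $\widehat Q$ therefore lies in each $D_\delta(P)$ with probability tending to one. By (2), $T(\widehat Q)$ is consistent. ∎

For example, cutting a narrow notch in a positive continuous density on $[0,1]$ violates (2) for its value at a point, for its minimum, and for the location of its minimum. None of these is estimable under mixing alone. The mode behaves differently.

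Let $\mathcal C_m$ be the partition of $\mathcal F$ generated by the first $m$ balls of a countable base, and let $A_m(x)$ be the cell containing $x$. Let $\mathcal I_m$ be the partition of $S$ into $2^m$ equal intervals. Apply (1) with $\varepsilon_m=4^{-m}/|\mathcal C_m|$ and with $\pi_m$ consisting of the sets $A\times I$, where $A\in\mathcal C_m$ and $I\in\mathcal I_m\cup\{\mathbb R\setminus S\}$. Let $\widehat y(A)$ be the midpoint of the first $I\in\mathcal I_{\widehat m}$ maximizing $\widehat\mu(A\times I)$, and define

$$\widehat\theta_n(x)=\widehat y(A_{\widehat m}(x)).$$

**Theorem 2** *Let $(X_i,Y_i)$ be stationary and α-mixing, and assume (H1). For each $n$, let $X^{(n)}$ be any random element with law $P_X$, depending on the sample in an arbitrary way. Then, for all $p\in[1,\infty)$,*

$$\mathbb E\big|\widehat\theta_n(X^{(n)})-\theta(X^{(n)})\big|^p\to0.$$

**Proof.** We need a one-sided stability property of maximizers.

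**Lemma 5** *Let $f$ be continuous on $S$ with unique maximizer $\theta$. For $0<\eta<1/2$, put $c=\max_{|y-\theta|\ge\eta}f(y)$ and $\kappa_\eta(f)=\int_S(f-c)_+>0$. If*

$$g\le f+\gamma,\qquad\int_Sg\ge\int_Sf-\gamma,\qquad2\gamma<\kappa_\eta(f),$$

*then every maximizer of $g$ is within $\eta$ of $\theta$.*

Take $Q_n$ from Lemma 1. The measure $\Lambda_n=P-(1-\delta_n)Q_n$ is nonnegative, deterministic and of mass $\delta_n$. We have

$$(1-\delta_n)\widehat\mu=P-\Lambda_n+(1-\delta_n)(\widehat\mu-Q_n).$$

For a measure $\nu$, let $\nu_{m,A}$ be the function equal to $2^m\nu(A\times I)/P_X(A)$ on each $I\in\mathcal I_m$. Work on $\Omega_n$ with $m=\widehat m$, and suppose that the sets $A\times I$ are unions of cells of $\pi_m$. Then $g=(1-\delta_n)\widehat\mu_{m,A}$ satisfies the first two conditions of Lemma 5 with $f=f^x$ and

$$\gamma=\|P_{m,A}-f^x\|_\infty+\frac{3\cdot2^m\varepsilon_m}{P_X(A)}+\frac{\Lambda_n(A\times\mathbb R)}{P_X(A)}.\tag{3}$$

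Take $A=A_m(x)$ and let $m\to\infty$. By (H1) and martingale convergence in the separable Banach space $C(S)$, we have $\mathbb E[f^X\mid X\in A_m(x)]\to f^x$ uniformly on $S$, for almost every $x$. The function $P_{m,A}$ is obtained by averaging this conditional expectation over the intervals of $\mathcal I_m$. So the first term of (3) tends to zero almost everywhere. The second term does too, since its $P_X$-integral is at most $3\cdot2^{-m}$.

Let $\Gamma_k(x)$ be the supremum over $m\ge k$ of the sum of these two terms, so that $\Gamma_k\to0$ almost everywhere. The third term is a nonnegative martingale in $m$ with mean $\delta_n$. By Doob's inequality, its supremum $M_n(x)$ satisfies $P_X(M_n>t)\le\delta_n/t$.

On $\Omega_n\cap\{\widehat m\ge k\}$, Lemma 5 gives $|\widehat\theta_n(x)-\theta(x)|\le\eta$ for all $x$ outside a fixed null set and outside

$$N_{k,n}=\{x:2\Gamma_k(x)+2M_n(x)\ge\kappa_\eta(f^x)\}.$$

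This set is not random. Whatever the dependence between $X^{(n)}$ and the sample,

$$\mathbb P\big(|\widehat\theta_n(X^{(n)})-\theta(X^{(n)})|>\eta\big)\le\mathbb P(\Omega_n^c)+\mathbb P(\widehat m<k)+P_X(N_{k,n}).$$

Let $n\to\infty$ and then $k\to\infty$. The error tends to zero in probability and is bounded by one, which completes the proof. ∎

At a fixed curve, the answer depends on how well the small ball probability is known.

**Theorem 3** *Fix $x\in\mathcal F$.*

*(i) Let $\phi_0$ be a given positive function. In the model defined by (H2) and $\phi_x(r)/\phi_0(r)\to1$ as $r\to0$, some estimator of $\theta(x)$ is consistent under α-mixing.*

*(ii) Let $c>1$, and let $\lambda$ be a given law on $\mathcal F$ with $0<\lambda(B(x,r))\to0$ as $r\to0$. Consider the model in which $c^{-1}\lambda\le P_X\le c\lambda$, the map $(x',y)\mapsto f^{x'}(y)$ is Lipschitz with an unspecified constant, and each $f^{x'}$ is a strictly concave quadratic on $S$ with an interior mode. No estimator of $\theta(x)$ is consistent under β-mixing.*

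**Proof.** (i) Put $B_k=B(x,1/k)$. Apply (1) with $\pi_m$ generated by the sets $B_k\times\mathbb R$, $k\le m$, and $\mathcal F\times I$, $I\in\mathcal I_m$. Take $\varepsilon_m=4^{-m}\min_{k\le m}\phi_0(1/k)$. Let $\widehat k\le\widehat m$ minimize

$$\frac1k+\left|\frac{\widehat\mu(B_k\times\mathbb R)}{\phi_0(1/k)}-1\right|,$$

and estimate $\theta(x)$ by $\widehat y(B_{\widehat k})$.

For fixed $k$, Lemma 1 gives $\widehat\mu(B_k\times\mathbb R)\to\phi_x(1/k)$ in probability. The minimum therefore tends to zero in probability. It follows that $\widehat k\to\infty$ and $\widehat\mu(B_{\widehat k}\times\mathbb R)/P_X(B_{\widehat k})\to1$ in probability.

Use (3) with $A=B_{\widehat k}$ and $m=\widehat m$. The first term tends to zero in probability by (H2), and the second by the choice of $\varepsilon_m$. The latter fact also gives $Q_n(A\times\mathbb R)/P_X(A)\to1$, so the third term tends to zero as well. Lemma 5 now applies.

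(ii) For $0\le t\le1/4$, the function

$$f_t(y)=\tfrac56+y(1-y)+t(2y-1)$$

is a density on $S$ with mode $1/2+t$, and $f_t\le(1+2t)f_0$. Choose $0<t_0\le1/4$ with $1+2t_0\le c$. Put $t_r(x')=t_0(1-d(x',x)/r)_+$ and $w_r=1/(1+2t_r)$. The laws

$$P(dx',dy)=\lambda(dx')f_0(y)\,dy,\qquad Q_r(dx',dy)=\frac{w_r(x')}{\lambda(w_r)}\lambda(dx')f_{t_r(x')}(y)\,dy$$

belong to the model. We have $\lambda(w_r)Q_r\le P$ and $\lambda(w_r)\ge1-\lambda(B(x,r))\to1$. Yet the conditional mode at $x$ is $1/2$ under $P$ and $1/2+t_0$ under every $Q_r$. So (2) fails. ∎

Finally, mixing cannot be replaced by ergodicity in Theorem 2, even when there is no covariate.

**Proposition 1** *No estimator of the mode is consistent for all stationary ergodic sequences whose marginal density is continuous on $S$ and has a unique maximizer.*

## 4. Application

Let $(\xi_t)_{t\ge0}$ be a stationary, strongly mixing process with continuous paths. Put $X_i=(\xi_{i-1+t})_{0\le t\le1}\in C[0,1]$, and let $Y_i=G(X_{i+1})$ be a real characteristic of the next piece. Observing $\xi$ on $[0,N]$ provides $N-1$ complete pairs and the curve $X_N$.

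The pairs are α-mixing. If their law satisfies (H1), Theorem 2 gives

$$\mathbb E\big|\widehat\theta_{N-1}(X_N)-\theta(X_N)\big|^p\to0.$$

This holds although $X_N$ is adjacent to the sample and determines its last response. It needs no mixing rate, no condition on marginal or joint small ball probabilities, and no continuity of $x\mapsto f^x$.

Such a statement cannot be reached by first proving consistency at each fixed curve, because Theorem 3(ii) rules that out. A fixed curve requires more information. By Theorem 3(i), an exact equivalent of $\phi_x$ can take the place of a mixing rate. Two-sided bounds on $\phi_x$ cannot, however close their constants are.

## 5. Appendix

We use the covariance inequality $|\mathrm{Cov}(V,V')|\le4\alpha(k)$, valid for variables bounded by one that depend on parts of the sequence $k$ apart (see Bradley 2007). For every measurable $\varphi$ with $|\varphi|\le1$, it gives

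$$\mathrm{Var}\Big(\frac1b\sum_{i\le b}\varphi(Z_i)\Big)\le v_b:=\frac1b\Big(1+8\sum_{k\le b}\alpha(k)\Big)\to0.\tag{4}$$

The same bound holds with $U_i$ in place of $Z_i$.

**Proof of Lemma 1.** Put $s_m(\nu)=\mathbb E\widehat s_m(\nu)$. Both $s_m$ and $\widehat s_m$ are nonincreasing in $m$. For fixed $m$, (4) gives $\mathbb E\|U_1-P\|_m\to0$. Hence $s_m(P)\to1$, and $\widehat s_m(U_1)\to1$ in probability. In particular, $\widehat m\to\infty$ in probability.

We next use the classical Cauchy representation of the $\ell^1$ norm. If $(\zeta_A)_{A\in\pi_m}$ are independent standard Cauchy variables, then

$$e^{-\|u-\nu\|_m/\varepsilon_m}=\mathbb E_\zeta\cos\Big(\varepsilon_m^{-1}\sum_A\zeta_A\big(u(A)-\nu(A)\big)\Big).$$

Expand the cosine of the difference, bound the factors involving $\nu$ by one, and apply (4) for fixed $\zeta$. This yields

$$\mathbb E\sup_\nu|\widehat s_m(\nu)-s_m(\nu)|\le2\sqrt{v_b}\quad\text{for every }m.\tag{5}$$

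The bound depends on neither $|\pi_m|$ nor $\varepsilon_m$.

Fix $0<\delta<1/4$. Let $m^*$ be the largest $m\le n$ with $\sup_\nu s_m(\nu)>1-\delta/2$. It is deterministic, exists for large $n$, and tends to infinity. If $\widehat m>m^*$, then

$$\widehat s_{m^*+1}(\widehat\mu)\ge1-1/m^*,\qquad s_{m^*+1}(\widehat\mu)\le1-\delta/2.$$

By (5), $\mathbb P(\widehat m>m^*)\to0$.

Choose $\nu$ with $s_{m^*}(\nu)>1-\delta/2$, and let $C=\{u:\|u-\nu\|_{m^*}\le\varepsilon_{m^*}\}$. Since $1-e^{-1}>1/2$, we have $\mathbb P(U_1\notin C)\le\delta$. Define

$$Q_n=\mathbb E[U_1\mid U_1\in C].$$

Because $\mathbb EU_1=P$, we have $Q_n\in D_\delta(P)$. By convexity, $Q_n\in C$.

By (4), more than half of the $U_i$ lie in $C$ with probability tending to one. If $\widehat m\ge4$, then (1) shows that more than half satisfy $\|U_i-\widehat\mu\|_{\widehat m}\le\varepsilon_{\widehat m}$. Some block then has both properties. When also $\widehat m\le m^*$, we get

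$$\|\widehat\mu-Q_n\|_{\widehat m}\le\varepsilon_{\widehat m}+2\varepsilon_{m^*}\le3\varepsilon_{\widehat m}.$$

This holds with probability tending to one for each fixed $\delta$, and hence also for some $\delta=\delta_n$ tending slowly to zero. ∎

**Proof of Lemma 2.** Take the sets $B_j$ of Definition 3. Put $\psi(Q)=(Q^{\otimes m_j}(B_j))_j$ and $\Delta(u,v)=\sum_j2^{-j}|u_j-v_j|$. If $P\notin F$, then $\Delta(\psi(P),\psi(F))>0$.

When $\max(j,m_j)\le n$, let $\widehat\psi_j$ be the frequency of $B_j$ among $\lfloor n/m_j\rfloor$ disjoint tuples of observations. Otherwise put $\widehat\psi_j=0$. There are positive $r_n\to0$ such that $\mathbb E\Delta(\widehat\psi,\psi(Q))\le r_n^2$ under every $Q^{\otimes n}$. The regions $H_n=\{\Delta(\widehat\psi,\psi(F))\le r_n\}$ then satisfy

$$\inf_{Q\in F}Q^{\otimes n}(H_n)\to1,\qquad Q_n^{\otimes n}(H_n)\to0\ \text{ for every thinning of any }P\notin F.\tag{6}$$

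Accepting on $H_n$ recognizes $(F,\delta)$ under thinning. This test is finite if all $m_j=1$.

In that case, let $\pi_m$ be generated by $B_1,\dots,B_m$ and take $\varepsilon_m=1/m$. Under α-mixing, accept if some $Q\in F$ satisfies $\|\widehat\mu-Q\|_{\widehat m}\le3\varepsilon_{\widehat m}$. This test is finite. If $D_\delta(P)\subset F$, it accepts on $\Omega_n$ for large $n$.

If $P\notin F$, then $a=\inf_{Q\in F}\|P-Q\|_m>0$ for some $m$. Acceptance on $\Omega_n\cap\{\widehat m\ge m\}$ forces $a\le6\varepsilon_{\widehat m}+2\delta_n$, an event whose probability tends to zero. ∎

**Proof of Lemma 3.** The difficulty is that $F$ may involve products of unbounded order $l$, while the cost $l\beta(\cdot)$ of making $l$ blocks independent is unknown. We avoid this cost by coupling along a tree. Step 2 iterates the coupling of Berbee (1979). Step 3 is an elementary form of the container argument of Balogh *et al.* (2015) and Saxton & Thomason (2015).

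*Step 1: the test.* Fix an integer $K\ge4$ with $K(1-\delta)^{K-3}\le1$. Let $L$ be the largest integer with $(2K)^L\le n$. The root of the tree is the segment formed by the first $(2K)^L$ observations. Cut each segment into $2K$ equal parts, and take the odd-numbered parts as its $K$ children. Stop at depth $L'=\lfloor L/2\rfloor$. Distinct segments of equal depth are at least $g_n=(2K)^{L-L'}$ apart, and $g_n\to\infty$. Write $U_u$ for the empirical measure of the segment at node $u$.

By (6), there is $l_0$ such that $Q^{\otimes l}(H_l)\ge3/4$ for all $Q\in F$ and $l\ge l_0$. For each such $l$, choose $R_l$ so large that

$$4l\,(K^{R_l}+1)^{4l^2}\,2^{4l^2}(1-\delta)^{2^{R_l}}\le2^{-l}.\tag{7}$$

In particular $2^{R_l}>l$. Let $\mathcal R_l$ be the event that

$$U_{u_1}\otimes\dots\otimes U_{u_l}(H_l)<1/2\tag{8}$$

for all distinct nodes $u_1,\dots,u_l$ of depth $R_l$. Reject if $\mathcal R_l$ occurs for some $l\ge l_0$ with $R_l\le L'$.

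For fixed $l$, each of the finitely many statistics in (8) tends to $P^{\otimes l}(H_l)$ in probability. Indeed, the $l$ segments can be made independent at a total variation cost of $l\beta(g_n)$. Their empirical measures can then be replaced by $P$ one at a time, using (4) conditionally on the others.

If $P\notin F$, (6) provides an $l\ge l_0$ with $P^{\otimes l}(H_l)<1/2$, so the test rejects with probability tending to one. From now on assume $D_\delta(P)\subset F$. Then $\mathbb P(\mathcal R_l)\to0$ for each fixed $l\ge l_0$, and we must control the union over $l$.

*Step 2: coupling.* Let $\mu_r$ be the law of a segment of depth $r$. For $r<L'$, the joint law of its children is within $K\beta(g_n)$ of $\mu_{r+1}^{\otimes K}$. Maximal coupling gives a Markov kernel that turns a segment of law $\mu_r$ into $K$ independent segments of law $\mu_{r+1}$. With probability at least $1-K\beta(g_n)$ the coupling succeeds, and the outputs are the children of the input.

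Let $W_{\rm root}$ be the observed root. Apply these kernels recursively with fresh randomness, obtaining a segment $W_u$ at every node. At each depth the $W_u$ are independent and identically distributed, and so are the subtrees that they generate.

Call every node of depth $L'$ *sound*. Call a node of smaller depth sound if its coupling succeeds and at least $K-1$ of its children are sound. The probability $e_r$ that a node of depth $r$ is not sound satisfies

$$e_{L'}=0,\qquad e_r\le K\beta(g_n)+K^2e_{r+1}^2.$$

Thus $e_0\le2K\beta(g_n)$ as soon as $4K^3\beta(g_n)\le1$.

Call a set of nodes of depth $R$ *thick* if it is the set of leaves of a subtree, starting at the root, in which every internal node keeps $K-1$ children. If the root is sound, then at every depth the $W_u$ equal the observed segments on a thick set. In that case $\mathcal R_l$ implies the following event $\mathcal R_l^*$: there is a thick set $I$ of depth $R_l$ such that (8), computed from the $W_u$, holds for all distinct $u_1,\dots,u_l\in I$.

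We show below that $\mathbb P(\mathcal R_l^*)\le2^{-l}$. It follows that, for every $l_1\ge l_0$,

$$\limsup_n\mathbb P(\text{reject})\le\sum_{l>l_1}2^{-l},$$

which proves the lemma.

*Step 3: the bound on $\mathbb P(\mathcal R_l^*)$.* Write $R=R_l$ and $\mu=\mu_R$, and let $U(w)$ be the empirical measure of a segment $w$. If a set $C$ of segments has $\mu(C)\ge1-\delta$, then

$$Q_C=\int U(w)\,\mu(dw\mid C)\in D_\delta(P)\subset F.$$

For $0\le j\le l$, put

$$h_j(w_1,\dots,w_j)=U(w_1)\otimes\dots\otimes U(w_j)\otimes Q_C^{\otimes(l-j)}(H_l),\qquad c_j=\frac34-\frac j{4l}.$$

Suppose that $\mathcal R_l^*$ occurs with thick set $I$. Take the largest $j$ for which some distinct $u_1,\dots,u_j\in I$ satisfy $h_j(W_{u_1},\dots,W_{u_j})\ge c_j$. It exists because $h_0\ge3/4$, and $j<l$ by (8). Set

$$B=\{w\in C:h_{j+1}(W_{u_1},\dots,W_{u_j},w)\ge c_{j+1}\}.$$

Integrating $h_{j+1}$ in its last variable gives $c_j\le\mu(B\mid C)+c_{j+1}$, so $\mu(B\mid C)\ge1/(4l)$. By maximality of $j$, no $u\in I\setminus\{u_1,\dots,u_j\}$ has $W_u\in B$.

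Start with $C$ equal to the whole space. As long as $\mu(C)\ge1-\delta$, record the tuple $(u_1,\dots,u_j)$ and replace $C$ by $C\setminus B$. Since $(1-1/(4l))^{4l}<1-\delta$, this stops within $4l$ steps. The final set $C$ has three properties:

- it satisfies $\mu(C)<1-\delta$;
- it is determined by the record and by the segments at the recorded nodes, of which there are at most $4l^2$;
- it contains $W_u$ for every unrecorded $u\in I$.

There are at most $4l(K^R+1)^{4l^2}$ possible records.

Now mark the nodes of depth $r$ independently with probability $1-\delta$, and let $a_r$ be the probability that the marked nodes contain a thick set. Then $a_0=1-\delta$ and, inductively, $a_{r+1}\le Ka_r^{K-1}\le a_r^2$. Hence $a_R\le(1-\delta)^{2^R}$. Forcing at most $4l^2$ given nodes to be marked multiplies this probability by at most $(1-\delta)^{-4l^2}\le2^{4l^2}$.

Fix a possible record and condition on the segments at its nodes. If these determine a final set $C$ as above, the remaining $W_u$ fall in $C$ independently, each with probability below $1-\delta$. So the conditional probability that some thick set has the third property is at most $2^{4l^2}a_R$. Summing over records and using (7) gives $\mathbb P(\mathcal R_l^*)\le2^{-l}$. ∎

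**Proof of Lemma 4.** Fix $\varepsilon>0$ and a countable dense set $\Theta_0\subset\Theta$. For $t\in\Theta_0$, put $B_{n,t}=\{\rho(T_n,t)\le\varepsilon/2\}$.

*Assume (b).* The sets

$$F_{t,N}=\{Q:Q^{\otimes n}(B_{n,t})\ge2/3\text{ for all }n\ge N\}$$

are closed, and of order one if $T_n$ is finite. By consistency, $\rho(T(P'),t)\le\varepsilon/2$ for $P'\in F_{t,N}\cap\mathcal P$.

Given $P\in\mathcal P$, choose $t$ with $\rho(t,T(P))<\varepsilon/2$. If $D_{1/N}(P)\not\subset F_{t,N}$ for all $N\ge2$, we can build a thinning with $Q_n^{\otimes n}(B_{n,t})<2/3$ infinitely often. This contradicts (b).

*Assume (a).* We use holding chains of the type considered by Doukhan *et al.* (1994). Write $\widetilde Q=Q\otimes\mathrm{Leb}$ on $\mathcal Z\times[0,1)$. A *rule* is a measurable map $\tau$ from this space to $\{1,1/2,1/3,\dots\}$.

Start a Markov chain from $\widetilde Q$. At state $s$ it stays with probability $1-\tau(s)$, and otherwise jumps to an independent draw from $\tau\widetilde Q/\widetilde Q(\tau)$. This chain is stationary. Its jump times form an aperiodic renewal process with finite mean, so its law from any starting point converges in total variation to $\widetilde Q$. It is therefore β-mixing (see Bradley 2007). Let $\mathbb P_{Q,\tau}$ be the law of its $\mathcal Z$-component, which has marginal $Q$.

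For $B\subset\mathcal Z^n$, the probability $\mathbb P_{Q,\tau}(B)$ is the sum, over all ways of writing $n=l_1+\dots+l_r$ with positive integers, of

$$\widetilde Q(\tau)^{1-r}\int1_B(z_1^{l_1},\dots,z_r^{l_r})\prod_{j\le r}(1-\tau(s_j))^{l_j-1}\prod_{j<r}\tau(s_j)\tau(s_{j+1})\,d\widetilde Q^{\otimes r}.\tag{9}$$

Here $s_j=(z_j,v_j)$, and $z^l$ denotes $l$ repetitions of $z$.

Fix a countable generating algebra on $\mathcal Z$. A *step rule* is constant on the sets $A\times[(j-1)/J,j/J)$, for some integer $J$ and some finite partition into sets $A$ of this algebra. There are countably many step rules. For a step rule $\tau_0$, put

$$F_{t,N,\tau_0}=\{Q:\mathbb P_{Q,\tau_0}(B_{n,t})\ge2/3\text{ for all }n\ge N\}.$$

By (9) this set is closed, and of order one if $T_n$ is finite. By (a), $\rho(T(P'),t)\le\varepsilon/2$ for every $P'\in\mathcal P$ in this set. It remains to show that, for each $P\in\mathcal P$, one of these sets contains some $D_\delta(P)$.

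Fix $P$, and choose $t$ with $\rho(t,T(P))<\varepsilon/2$. Modulo null sets, the rules form a complete metric space for the distance $\widetilde P(\tau\ne\tau')$, and the step rules are dense. By (9), the sets

$$\{\tau:\mathbb P_{P,\tau}(B_{n,t})\ge0.9\text{ for all }n\ge N\}$$

are closed in this space. By (a), they cover it. Baire's theorem shows that one of them contains an open ball, of radius $\eta$ say, around a step rule $\tau_0$. Let $N$ be its index and $J$ the integer attached to $\tau_0$. Choose $\delta<\min(0.1,\eta/J)$.

Let $Q\in D_\delta(P)$. Then $w=(1-\delta)\,dQ/dP$ can be taken with values in $[0,1]$, and $P(1-w)=\delta$. On $G=\{(z,v):v<w(z)\}$ define $\tau_k(z,v)=\tau_0(z,v/w(z))$, and off $G$ put $\tau_k=1/k$.

The rules $\tau_k$ and $\tau_0$ can differ only if $v\in[w(z)j/J,j/J)$ for some $j\le J$. Hence $\widetilde P(\tau_k\ne\tau_0)\le J\delta<\eta$, and $\mathbb P_{P,\tau_k}(B_{n,t})\ge0.9$ for all $k$ and all $n\ge N$.

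The map $(z,v)\mapsto(z,v/w(z))$ carries $\widetilde P(\cdot\mid G)$ to $\widetilde Q$, and $\tau_k$ to $\tau_0$. As $k\to\infty$, the jump law gives vanishing mass to $G^c$. So for fixed $n$, conditionally on starting in $G$, the law of the first $n$ observations tends in total variation to their law under $\mathbb P_{Q,\tau_0}$. Since $\widetilde P(G^c)=\delta$, we obtain

$$\mathbb P_{Q,\tau_0}(B_{n,t})\ge0.9-\delta>2/3\qquad(n\ge N).$$

Thus $D_\delta(P)\subset F_{t,N,\tau_0}$. ∎

**Proof of Lemma 5.** If $g$ has a maximizer at distance at least $\eta$ from $\theta$, then $g\le c+\gamma$ everywhere. Together with $g\le f+\gamma$, this gives $f+\gamma-g\ge(f-c)_+$. Integrating yields $2\gamma\ge\kappa_\eta(f)$, a contradiction. ∎

**Proof of Proposition 1.** We diagonalize against the estimator, as Adams & Nobel (1998) do, using Riesz products in place of cutting and stacking. Rescale to $S=[0,2]$, and suppose that $T_n$ is consistent for all the sequences in the statement. With $a$ a normalizing constant, put

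$$f(y)=a\big(1+\tfrac12\sin2\pi y\big)\ \text{ on }[0,1],\qquad f(y)=a\big(1+\sin\pi(y-1)\big)\ \text{ on }[1,2].$$

This density has unique mode $3/2$. Let $5\le N_1<N_2<\dots$ be powers of $5$, and put $\chi_j(y)=\sin(2\pi N_jy)1_{[0,1]}(y)$. Each $f(1+\chi_j)$ is a continuous density with unique mode $1/4$.

For signs $\sigma_j$, the functions $f\prod_{j\le k}(1+\sigma_j\chi_j)$ are densities, because every nonempty signed sum of distinct $N_j$ is a nonzero multiple of $5$. Regard $[0,1)$ as a circle, disjoint from $[1,2]$. On this circle each Fourier coefficient is eventually constant in $k$, so these densities converge weakly to a law $\nu_\sigma$.

Let $(\sigma_j(i))_{i\ge1}$, $j\ge1$, be independent stationary symmetric Markov chains on $\{-1,1\}$, with flip probabilities $q_j\in(0,1/2)$. Given the chains, draw the $Y_i$ independently from $\nu_{\sigma(i)}$, and call the resulting law $\mathbb P$. Define $\mathbb P_k$ in the same way, with the product stopped at $k$. These processes have marginal density $f$. They are ergodic, being factors of products of mixing shifts. The finite-dimensional laws of $\mathbb P_k$ converge weakly to those of $\mathbb P$.

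We choose the constants inductively, starting from $N_1=5$. Suppose $N_1,\dots,N_k$ and $q_1,\dots,q_{k-1}$ are fixed. Freezing $\sigma_k\equiv1$ in $\mathbb P_k$ gives an ergodic sequence with density $f(1+\chi_k)$. By consistency and inner regularity, there are $n_k>n_{k-1}$ and a compact set $C_k\subset\{T_{n_k}\le1\}$ of probability greater than $2/3$ for that sequence. Choose $q_k$ so small that $\mathbb P_k(C_k)>1/3$.

Conditionally on the chain $\sigma_{k+1}$, the density of $(Y_1,\dots,Y_{n_k})$ under $\mathbb P_{k+1}$ equals its density under $\mathbb P_k$ multiplied by

$$\prod_{i\le n_k}\big(1+\sigma_{k+1}(i)\chi_{k+1}(y_i)\big).$$

By the Riemann–Lebesgue lemma, we can take $N_{k+1}$ so large that $\mathbb P_{k+1}(C_j)>1/3$ for all $j\le k$, whatever $q_{k+1}$ is.

The portmanteau theorem now gives $\mathbb P(T_{n_j}\le1)\ge\mathbb P(C_j)\ge1/3$ for every $j$. Since the mode under $\mathbb P$ is $3/2$, this contradicts consistency. ∎
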